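# HOW MUCH CAN IT COST TO TIE A DENOISING FRAME ACROSS NOISE LEVELS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinatewise denoiser can choose a new orthonormal frame at each Gaussian noise level, or keep one frame throughout. We determine the worst-case cost of keeping one frame, up to absolute constants in front and in the exponent. Consider laws on $\mathbb R^k$, $k\ge2$, with finite second moment, for which noise-specific frames have integrated Bayes regret at most $\varepsilon k$ on a window $[t_0,T]$. Let $\varepsilon$ be sufficiently small and $r=T/t_0$ larger than an absolute constant. If $r\le\log(1/\varepsilon)$, the largest additional cost of a shared frame lies between $ck\varepsilon^{C/r}$ and $Ck\varepsilon^{c/r}$. If $r\ge2\log(1/\varepsilon)$, it has order $k\log(r/\log(1/\varepsilon))$. The upper bound rests on a dimension-free principle: a frame that is nearly Bayes-optimal at one noise level remains nearly the best frame at other levels, with an explicit loss in the noise ratio. It need not remain nearly Bayes-optimal, as random codes show. The lower bound comes from a planar law that is almost perfectly denoised in one frame at low noise and in another at high noise. Such a law can have arbitrarily small regret over the whole noise axis and arbitrarily large total correlation in every frame.

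## 1 INTRODUCTION

Anonymous (2026) proved that if the Bayes denoiser is exactly coordinatewise in an orthonormal frame at one noise level, then it is coordinatewise in that frame at all levels. Data are at best approximately separable, which raises a quantitative question: *if every noise level has a nearly perfect frame of its own, how much can be lost by making the levels share one?*

We use that paper's formulation. Let $Z\in\mathbb R^k$ have finite second moment, and let $Z_t=Z+tG$ with independent $G\sim\mathcal N(0,I_k)$. For $V\in O(k)$, write $\mathcal R_V(t)$ for the excess Bayes risk of the best denoiser that acts coordinatewise in $V$. On a window $[t_0,T]$, set

$$
\mathcal B_{\rm share}=\inf_V\int_{t_0}^T\frac{\mathcal R_V(t)}{t^3}dt,\qquad
\mathcal B_{\rm untied}=\int_{t_0}^T\inf_V\frac{\mathcal R_V(t)}{t^3}dt,\qquad
\Delta_{\rm tie}=\mathcal B_{\rm share}-\mathcal B_{\rm untied}.\tag{1}
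$$

The weight $t^{-3}$ is the likelihood weighting of Song et al. (2021). Anonymous (2026) introduces the tying cost $\Delta_{\rm tie}$, shows that it vanishes for independent components, and evaluates it numerically in one example. No upper bound in terms of the factorization cost $\mathcal B_{\rm untied}$ is given there.

Our main result supplies such a bound and a matching construction. Among laws with $\mathcal B_{\rm untied}\le\varepsilon k$, the tying cost per coordinate is uniformly small as $\varepsilon\to0$ exactly when

$$
T/t_0=o\big(\log(1/\varepsilon)\big).
$$

This holds in every dimension $k\ge2$, for ratios above an absolute constant. The exact theorem therefore has a robust version, but only over a logarithmic range of noise ratios.

**An obstacle in high dimension.** One might try to show that a frame with small regret at one level has small regret at the others. No dimension-free statement of this kind is true: a random code looks independent at high noise and can be decoded jointly at low noise. We show that the *ranking of frames* survives this transition. The frame that worked at high noise may become much worse than the Bayes denoiser, but no other frame does appreciably better.

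**Contributions.** For laws with finite second moment and isotropic Gaussian noise, we prove:

1. **Dimension-free transfer of frame optimality.** A frame's regret at one level bounds its gap to the best frame at every other level, with an exponent of optimal order (Theorem 3.1). The regret itself obeys no such bound toward lower noise (Proposition 3.2).
2. **The worst-case tying cost.** We give upper and lower bounds that match up to constants in front and in the exponent, for small $\varepsilon$ and sufficiently large $T/t_0$ (Theorem 4.1).
3. **An obstruction using all noise levels.** Small untied regret over $(0,\infty)$ does not bound total correlation, even after optimizing over frames (Corollary 4.3).

## 2 RELATED WORK

**Sharing across noise levels.** The closest work is Anonymous (2026), whose Corollary 3.2 concerns zero regret. Its Proposition 4.2 hides dependence below a positive noise floor in a prescribed frame, and it leaves frame-optimized stability open. Our construction borrows the two-orientation design of its Appendix H and adds an almost lossless change of frame. Zach et al. (2023) use orthogonal filters to build product models that diffuse in closed form. Liu (2026) proves that one regularizer cannot represent the posterior means of a compactly supported prior, other than a point mass, at two variances. Neither of these works compares competing frames.

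**Information and estimation.** We use the I–MMSE identity (Guo et al., 2005), its mismatched form (Verdú, 2010), and the convexity form of Stam's inequality (Stam, 1959). Continuity of the MMSE is studied by Wu & Verdú (2012); we prove the quantitative version we need. Splitting one Gaussian observation into two successive observations is standard in stochastic localization (El Alaoui & Montanari, 2022). Propagating smallness of a transform by the maximum principle is a familiar tool in deconvolution problems (Polyanskiy et al., 2017).

**Ingredients of the examples.** The code example combines random coding with soft covering (Wyner, 1975; Han & Verdú, 1993). The planar example uses the smoothing of discrete Gaussians (Micciancio & Regev, 2007) and the low-noise MMSE of discrete–continuous mixtures (Wu & Verdú, 2011). The required estimates are proved below.

## 3 ONE-NOISE REGRET CONTROLS THE CHOICE OF FRAME

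For a scalar variable $\xi$, or its law, let $\operatorname{mmse}(\xi,t)=\mathbb E\operatorname{Var}(\xi\mid\xi+tG)\le t^2$. If $V$ has columns $v_i$, then

$$
M_V(t):=\sum_{i=1}^k\operatorname{mmse}(v_i^\top Z,t),\qquad
\mathcal R_V(t)=M_V(t)-\mathbb E\|Z-\mathbb E[Z\mid Z_t]\|^2 .
$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Regret and frame gap.** Define

$$
\rho_V(t)=\frac{\mathcal R_V(t)}{kt^2},\qquad
\gamma_V(t)=\frac{M_V(t)-\inf_{U\in O(k)}M_U(t)}{kt^2}.
$$

The first quantity compares $V$ with the Bayes denoiser, and the second compares it with the best frame. They satisfy $0\le\gamma_V\le\rho_V\le1$, and

$$
\Delta_{\rm tie}=k\inf_V\int_{t_0}^T\gamma_V(t)\frac{dt}{t}.\tag{2}
$$

**Theorem 3.1 (Frame optimality transfers).** *For every $k$, every $Z\in\mathbb R^k$ with finite second moment, every $V\in O(k)$, and all $s,t>0$,*

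$$
\gamma_V(s)\le C\,\rho_V(t)^{\,c\min\{s/t,\;t/s\}^2}.\tag{3}
$$

*If $s\ge2t$, the same bound holds for $\rho_V(s)$.*

Toward higher noise, the argument treats one coordinate at a time. Small regret means that the other coordinates barely change its local likelihood ratios, and this remains true after more noise is added.

Toward lower noise, fix a competing frame and give each of its scalar denoisers the entire vector $Z_t$ as side information. We compare the posterior given $Z_t$ with the product of the coordinate posteriors in $V$. These two laws may be far apart in $\mathbb R^k$. However, their one-dimensional projections have close moment generating functions, on average over any orthonormal basis. This suffices to compare scalar MMSEs, and for a product law Stam's inequality shows that mixing coordinates cannot help. Appendix B contains the full proof.

The distinction between $\gamma_V$ and $\rho_V$ is necessary.

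**Proposition 3.2 (Separability does not transfer downward).** *For all sufficiently large $k$, there is a law on $\{-1,1\}^k$ with*

$$
\mathcal R_I(8)\le Ce^{-ck}\qquad\text{and}\qquad\inf_{V\in O(k)}\mathcal R_V(1/2)\ge ck .
$$

**Consequence for frozen frames.** Anonymous (2026) fits a frame at one level and freezes it at the others. Theorem 3.1 gives this procedure a population guarantee relative to refitting, in terms of the excess Bayes risk at the fitted level. The guarantee does not deteriorate with the dimension.

## 4 THE WORST-CASE TYING COST

Let

$$
\mathcal D_k(\varepsilon,r)=\sup\big\{\Delta_{\rm tie}/k:\ Z\in\mathbb R^k,\ \mathbb E\|Z\|^2<\infty,\ \mathcal B_{\rm untied}\le\varepsilon k\big\},\qquad r=T/t_0 .
$$

By scaling, this depends on the window only through $r$. Write $E_1(x)=\int_x^\infty e^{-u}\,du/u$.

**Theorem 4.1 (Price of tying).** *There are absolute constants $\varepsilon_0,r_0>0$ such that, for $k\ge2$, $0<\varepsilon\le\varepsilon_0$, and $r\ge r_0$,*

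$$
c\,E_1\!\left(\frac{C\log(1/\varepsilon)}{r}\right)\le\mathcal D_k(\varepsilon,r)\le C\,E_1\!\left(\frac{c\log(1/\varepsilon)}{r}\right).\tag{4}
$$

*The upper bound holds for all $k\ge1$, $0<\varepsilon\le1/4$, and $r\ge2$.*

We have $e^{-2x-1}\le E_1(x)\le e^{-x}/x$, and $E_1(x)\sim\log(1/x)$ as $x\downarrow0$. Thus (4) describes two regimes:

$$
\begin{aligned}
c\,\varepsilon^{C/r}\le\mathcal D_k(\varepsilon,r)&\le C\varepsilon^{c/r}&&\text{if } r\le\log(1/\varepsilon),\\
\mathcal D_k(\varepsilon,r)&\asymp\log\frac{r}{\log(1/\varepsilon)}&&\text{if } r\ge2\log(1/\varepsilon).
\end{aligned}
$$

The upper bound uses a good frame from the octave centered at $\sqrt{t_0T}$. The lower bound shows that near-separability at all the remaining levels cannot improve its form.

**A law that changes frame.** Let $V_\theta$ be the planar rotation by $\theta$. Fix an integer $w\ge1$, set $h=w^2$, and let $\Omega>0$. Define two scalar laws, each an equal mixture of two components:

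- $\xi$ is either $\mathcal N(0,w^2)$ or the discrete Gaussian on $\mathbb Z$ with weights proportional to $e^{-n^2/(2w^2)}$;
- $\eta$ is either $0$ or an $\mathcal N(0,\Omega^2)$ variable rounded to the nearest point of $\sqrt2h\mathbb Z$.

With independent copies $A=(\xi_1,\xi_2)$ and $B=(\eta_1,\eta_2)$, set

$$
Z=A+V_{\pi/4}B.\tag{5}
$$

At noise levels above $w$, the fine component $A$ is almost indistinguishable from an isotropic Gaussian, so $V_{\pi/4}$ is nearly optimal. Below $w$, each coordinate of the coarse component $V_{\pi/4}B\in h\mathbb Z^2$ can be recovered by rounding, so $V_0$ is nearly optimal.

**Proposition 4.2 (An almost lossless change of frame).** *There is an absolute constant $K$ such that, whenever $\Omega\ge K^2h$, the law (5) satisfies:*

*(a) $\displaystyle\int_0^w\frac{\mathcal R_{V_0}(t)}{t^3}dt+\int_w^\infty\frac{\mathcal R_{V_{\pi/4}}(t)}{t^3}dt\le Ce^{-cw^2}$.*

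*(b) If $\operatorname{dist}(\theta,\frac\pi2\mathbb Z)\ge\frac\pi8$, then $\gamma_{V_\theta}(s)\ge\frac18$ for $0<s\le1/K$.*

*(c) If $\operatorname{dist}(\theta-\frac\pi4,\frac\pi2\mathbb Z)\ge\frac\pi8$, then $\gamma_{V_\theta}(s)\ge\frac18$ for $Kh\le s\le\Omega/K$.*

Every angle satisfies the hypothesis of (b) or of (c). Hence every frame fails at one end of a window whose ratio has order $w^2$, while the untied regret is exponentially small in $w^2$.

The example also shows that the exponent in (3) has optimal order in both directions. By (a), some $t\in[w,2w]$ has $\rho_{V_{\pi/4}}(t)\le Ce^{-cw^2}$, while $\gamma_{V_{\pi/4}}(1/K)\ge1/8$. Likewise, some $t\in[w/2,w]$ has $\rho_{V_0}(t)\le Ce^{-cw^2}$, while $\gamma_{V_0}(Kw^2)\ge1/8$. Both noise ratios have order $w$.

**Why observing every scale is not enough.** For a fixed frame, regret integrated over all noise levels equals the total correlation $\mathrm{TC}$, when the latter is finite (Anonymous, 2026, Theorem 4.1). A single change of frame destroys this relation.

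**Corollary 4.3 (No frame-optimized certificate from untied regret).** *For all $\varepsilon,H>0$, there is a planar law with finite second moment and a smooth positive density such that*

$$
\int_0^\infty\inf_V\frac{\mathcal R_V(t)}{t^3}dt\le\varepsilon
\qquad\text{and}\qquad
\inf_{V\in O(2)}\mathrm{TC}(V^\top Z)\ge H .
$$

*The first bound is achieved with two frames and one switch.*

The proofs for this section are in Appendix C.

## 5 DISCUSSION AND CONCLUSION

Approximate separability justifies a shared frame up to noise ratios of order $\log(1/\varepsilon)$, regardless of dimension, and in the worst case no further. Longer windows can be divided. Applying (4) to $m$ consecutive windows of ratio $r^{1/m}\ge2$ bounds the extra cost of using $m$ frames by $Ckm\,E_1(c\,r^{-1/m}\log(1/\varepsilon))$.

The results concern population risk, orthonormal frames, and isotropic Gaussian noise. Corollary 4.3 answers the frame-optimized stability question negatively when separability is measured by regret; we do not study Jacobian commutators. We do not determine the best constants in the exponents, the behavior for ratios below $r_0$ beyond the upper bound, or a matching lower bound for several frames.

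## REFERENCES

Anonymous. When can diffusion denoisers share a representation across noise levels? Submission to ICLR 2027, 2026.

Ahmed El Alaoui and Andrea Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68(11), 2022.

Dongning Guo, Shlomo Shamai, and Sergio Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

Te Sun Han and Sergio Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.

Kang Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

Daniele Micciancio and Oded Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37(1), 2007.

Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

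Yang Song, Conor Durkan, Iain Murray, and Stefano Ermon. Maximum likelihood training of score-based diffusion models. In *Advances in Neural Information Processing Systems*, 2021.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2), 1959.

Sergio Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56(8), 2010.

Yihong Wu and Sergio Verdú. MMSE dimension. *IEEE Transactions on Information Theory*, 57(8), 2011.

Yihong Wu and Sergio Verdú. Functional properties of minimum mean-square error and mutual information. *IEEE Transactions on Information Theory*, 58(3), 2012.

Aaron Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

Martin Zach, Erich Kobler, Antonin Chambolle, and Thomas Pock. Product of Gaussian mixture diffusion models. arXiv:2310.12653, 2023.

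## A ESTIMATES FOR THE GAUSSIAN CHANNEL

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$.

### A.1 Standard facts

For variables with finite second moment, the I–MMSE identity (Guo et al., 2005) reads

$$
\frac{d}{dt}I(\xi;\xi+tG)=-\frac{\operatorname{mmse}(\xi,t)}{t^3}.\tag{6}
$$

Let $\mathrm{TC}_V(t)$ be the total correlation of $V^\top Z_t$, that is, its least KL divergence from a product law. Theorem 4.1 of Anonymous (2026) gives, for $0<t_0<T<\infty$,

$$
\int_{t_0}^T\frac{\mathcal R_V(t)}{t^3}dt=\mathrm{TC}_V(t_0)-\mathrm{TC}_V(T)\le\mathrm{TC}_V(t_0).\tag{7}
$$

For independent $\xi_i$ and a unit vector $u$, Stam's inequality takes the form

$$
\operatorname{mmse}\Big(\sum_iu_i\xi_i,\,t\Big)\ge\sum_iu_i^2\operatorname{mmse}(\xi_i,t).\tag{8}
$$

Indeed, revealing every $\xi_i+tG_i$ can only lower the risk, and the right side is the resulting risk.

Finally, if $Y=Z+G$ and $z$ is deterministic, a change of measure and Cauchy–Schwarz give

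$$
\mathbb E|F(Y+z)|=\mathbb E\big[|F(Y)|e^{z^\top G-\|z\|^2/2}\big]\le e^{\|z\|^2/2}\big(\mathbb EF(Y)^2\big)^{1/2}.\tag{9}
$$

### A.2 Continuity of the MMSE

**Lemma A.1.** *Let $\pi,\tilde\pi$ be laws on $\mathbb R$ with finite second moment, and let $d=\|(\pi-\tilde\pi)*\varphi_{\sigma/\sqrt2}\|_1$. Then*

$$
|\operatorname{mmse}(\pi,\sigma)-\operatorname{mmse}(\tilde\pi,\sigma)|\le9\sigma^2\sqrt d .
$$

*If the laws have a coupling with $\mathbb E|\xi-\tilde\xi|\le\delta\sigma$, the difference is at most $13\sigma^2\sqrt\delta$.*

*Proof.* Scale to $\sigma=1$, and put $p=\pi*\varphi_1$ and $\tilde p=\tilde\pi*\varphi_1$. Since $\|\varphi_{1/\sqrt2}'\|_1\le2$, we have $\|p-\tilde p\|_1\le d$ and $\|p'-\tilde p'\|_1\le2d$.

Estimating $\xi$ from $\xi+G$ is equivalent to estimating $G$. For bounded $\chi$,

$$
\mathbb E\big(G-\chi(\xi+G)\big)^2=1+2\int\chi p'+\int\chi^2p .
$$

Let $\chi$ be the optimal predictor under $\pi$, clipped to $[-b,b]$. By Jensen's inequality, clipping costs at most $\mathbb EG^4/b^2=3/b^2$. Using the same predictor under $\tilde\pi$ gives

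$$
\operatorname{mmse}(\tilde\pi,1)\le\operatorname{mmse}(\pi,1)+3/b^2+(4b+b^2)d .
$$

Take $b=d^{-1/4}$, use $d\le2$, and exchange the two laws. (If $d=0$, let $b\to\infty$.) The coupling bound follows from $d\le\|\varphi_{1/\sqrt2}'\|_1\,\mathbb E|\xi-\tilde\xi|\le2\delta$. □

In particular, $M_V(t)$ is continuous in $(V,t)$, so the integrands in (1) are measurable.

### A.3 From moment generating functions to the MMSE

**Lemma A.2.** *Let $a\ge1$. Suppose the moment generating functions of $\pi,\tilde\pi$ satisfy*

$$
\Lambda\le e^{a^2}\quad\text{and}\quad|\log\Lambda-\log\tilde\Lambda|\le e^{-6a^2}\qquad\text{on }[-a,a].
$$

*Then, for $0<\sigma\le1$,*

$$
|\operatorname{mmse}(\pi,\sigma)-\operatorname{mmse}(\tilde\pi,\sigma)|\le C\sigma^2e^{-c\sigma^2a^2}.
$$

*Proof.* Both MMSEs lie in $[0,\sigma^2]$, so we may assume $\sigma a\ge1$.

The function $D=\Lambda-\tilde\Lambda$ is holomorphic on $|\operatorname{Re}z|<a$ and continuous on the closed strip. There $|D|\le3e^{a^2}$, and on $[-a,a]$ we have $|D|\le3e^{a^2}e^{-6a^2}$. In either half-disc of radius $a$, the harmonic measure of the diameter at a point with $|z|\le a/2$ is at least $1-\frac4\pi\arctan\frac12>\frac13$. The maximum principle for $\log|D|$ therefore gives $|D|\le3e^{-a^2}$ on $|z|\le a/2$. By Cauchy's estimate, $|D'|\le12e^{-a^2}$ on $|z|\le a/4$.

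Fix a smooth even cutoff $0\le\beta\le1$, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Split $\varphi_{\sigma/\sqrt2}=\kappa_1+\kappa_2$, where

$$
\hat\kappa_1(y)=e^{-\sigma^2y^2/4}\beta(y/a).
$$

We use the inequality $\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)$, which follows from Cauchy–Schwarz and Plancherel.

The Fourier transform of $(\pi-\tilde\pi)*\kappa_1$ is $D(iy)\hat\kappa_1(y)$. It is supported in $|y|\le a/4$, and both it and its derivative are bounded by $Ce^{-a^2}$. Hence $\|(\pi-\tilde\pi)*\kappa_1\|_1\le C\sqrt a\,e^{-a^2}$.

After a dilation that preserves the $L^1$ norm, $\kappa_2$ has Fourier transform $e^{-y^2/4}\big(1-\beta(y/(\sigma a))\big)$. This vanishes for $|y|\le\sigma a/8$, and $\sigma a\ge1$, so $\|\kappa_2\|_1\le Ce^{-c\sigma^2a^2}$.

Thus $d\le Ce^{-c\sigma^2a^2}$, and Lemma A.1 completes the proof. □

## B PROOFS FOR ONE-NOISE TRANSFER

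In B.1 and B.2, scale and rotate so that $t=1$ and $V=I$. Put $Y=Z+G$ and

$$
f(y)=\mathbb E[Z\mid Y=y],\qquad g_i(y)=\mathbb E[Z_i\mid Y_i=y_i],\qquad\delta=f-g .
$$

Writing $\rho=\rho_I(1)$, we have $\mathbb E\|\delta(Y)\|^2=k\rho$. Both bounds below are trivial when $\rho>e^{-16}$. Otherwise define $a\ge1$ by $\rho=e^{-16a^2}$. When $\rho=0$, take $a$ arbitrary and let $a\to\infty$ at the end.

### B.1 Regret transfers to higher noise

We prove that

$$
\rho_V(s)\le C\rho_V(t)^{ct^2/s^2}\qquad(s\ge2t).\tag{10}
$$

**Reduction to one coordinate.** Write $Y'=Y+N$, with independent $N\sim\mathcal N(0,b^2I)$ and $b^2=s^2-1\ge3s^2/4$. Fix $i$ and set $S=(Y_l)_{l\ne i}$. The other coordinates of $Y'$ are obtained from $S$ by adding independent noise. Hence coordinate $i$ contributes to $\mathcal R_I(s)$ at most

$$
\mathbb E\big(\mathbb E[Z_i\mid Y_i',S]-\mathbb E[Z_i\mid Y_i']\big)^2
=\frac{s^4}{b^4}\,\mathbb E\big(\mathbb E[N_i\mid Y_i',S]-\mathbb E[N_i\mid Y_i']\big)^2.\tag{11}
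$$

The equality holds because $N_i-(b^2/s^2)(G_i+N_i)$ is centered and independent of $(G_i+N_i,Z_i,S)$.

**Comparing the two posteriors.** Let $P$ and $Q$ be the conditional laws of $Y_i$ given $(Y_i',S)$ and given $Y_i'$, respectively. Then $dP/dQ$ is proportional to $p(y\mid S)/p_i(y)$, the ratio of the conditional and marginal densities of $Y_i$. By Tweedie's formula, the logarithmic derivative of this ratio is $\delta_i(S,y)$, where $(S,y)$ denotes the vector with $i$th entry $y$.

Set $J=[Y_i'-a,Y_i'+a]$ and $\omega=\int_J|\delta_i(S,y)|\,dy$. After conditioning both laws on $J$, their density ratio is at least $e^{-\omega}$. Therefore

$$
\mathrm{TV}(P,Q)\le P(J^c)+Q(J^c)+\min\{\omega,1\}.
$$

Each of the first two terms has expectation $\mathbb P(|N_i|>a)\le2e^{-a^2/(2s^2)}$. On the event $|N_i|\le a$, the interval $J$ lies within $2a$ of $Y_i$. So (9) gives

$$
\mathbb E\,\mathrm{TV}(P,Q)\le6e^{-a^2/(2s^2)}+4ae^{2a^2}\big(\mathbb E\delta_i(Y)^2\big)^{1/2}.
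$$

The average of the last square root over $i$ is at most $\sqrt\rho\le e^{-8a^2}$. The average of $\mathbb E\,\mathrm{TV}(P,Q)$ is therefore at most $Ce^{-a^2/(2s^2)}$.

**Returning to squared error.** Hölder's inequality gives

$$
\Big|\int(Y_i'-y)\,d(P-Q)\Big|^2\le\Big(\int(Y_i'-y)^4\,d(P+Q)\Big)^{1/2}\big(2\,\mathrm{TV}(P,Q)\big)^{3/2}.
$$

The integral on the right has expectation $6b^4$. By Cauchy–Schwarz, (11) is at most $Cs^2(\mathbb E\,\mathrm{TV}(P,Q))^{1/2}$. Averaging over $i$ yields $\rho_I(s)\le Ce^{-a^2/(4s^2)}$, which is (10). □

### B.2 Frame optimality transfers to lower noise

We prove that

$$
\gamma_V(s)\le C\rho_V(t)^{cs^2/t^2}\qquad(s\le t/2).\tag{12}
$$

Fix a competing frame $U=[u_1\cdots u_k]$. Define $\sigma$ by $\sigma^{-2}=s^{-2}-1$, so that $s^2\le\sigma^2\le4s^2/3\le1$.

Let $\Pi_y$ be the law of $Z$ given $Y=y$. Let $\tilde\Pi_y$ be the product over $i$ of the laws of $Z_i$ given $Y_i=y_i$; this is the posterior under the product-of-marginals prior. For a unit vector $u$, let $\pi_{u,y}$ and $\tilde\pi_{u,y}$ be the laws of $u^\top(z-y)$ under $\Pi_y$ and $\tilde\Pi_y$. Denote their moment generating functions by $\Lambda$ and $\tilde\Lambda$.

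**The projected posteriors are close.** Tilting either posterior by $e^{\zeta u^\top z}$ replaces $y$ with $y+\zeta u$. Consequently,

$$
\log\Lambda(\zeta)-\log\tilde\Lambda(\zeta)=\int_0^\zeta u^\top\delta(y+xu)\,dx .
$$

Take $y=Y$ and $u=u_j$. Orthonormality gives $\sum_j\mathbb E(u_j^\top\delta(Y))^2=k\rho$, so (9) implies

$$
\frac1k\sum_j\mathbb E\sup_{|\zeta|\le a}|\log\Lambda-\log\tilde\Lambda|\le2ae^{a^2/2}\sqrt\rho\le2ae^{-15a^2/2}.
$$

Moreover, $u^\top(Z-Y)$ is standard normal, so $\mathbb E\Lambda(\pm a)=e^{a^2/2}$. By convexity, the maximum of $\Lambda$ on $[-a,a]$ occurs at an endpoint.

Choose $j$ uniformly. Markov's inequality shows that the hypotheses of Lemma A.2 fail with probability at most $2ae^{-3a^2/2}+2e^{-a^2/2}$. On that event the two MMSEs still lie in $[0,\sigma^2]$. Hence

$$
\sum_j\mathbb E\big|\operatorname{mmse}(\pi_{u_j,Y},\sigma)-\operatorname{mmse}(\tilde\pi_{u_j,Y},\sigma)\big|\le Ck\sigma^2e^{-c\sigma^2a^2}.\tag{13}
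$$

**The competitor is given side information.** Let $Y'=Z+\sigma G'$, with fresh noise $G'$. The combination $s^2(Y+Y'/\sigma^2)$ is an observation of $Z$ at noise level $s$. Its projection on $u_j$ is a function of $(Y,u_j^\top Y')$, so

$$
\operatorname{mmse}(u_j^\top Z,s)\ge\mathbb E\operatorname{Var}(u_j^\top Z\mid Y,u_j^\top Y')=\mathbb E\operatorname{mmse}(\pi_{u_j,Y},\sigma).\tag{14}
$$

**Mixing a product posterior does not help.** Apply (8) under $\tilde\Pi_Y$ and take expectations:

$$
\mathbb E\operatorname{mmse}(\tilde\pi_{u_j,Y},\sigma)\ge\sum_iU_{ij}^2\,\mathbb E\operatorname{Var}(Z_i\mid Y_i,Y_i')=\sum_iU_{ij}^2\operatorname{mmse}(Z_i,s).\tag{15}
$$

The equality uses sufficiency of $Y_i+Y_i'/\sigma^2$ for $Z_i$ given the pair $(Y_i,Y_i')$.

Sum (14) and (15) over $j$, using $\sum_jU_{ij}^2=1$. Together with (13), this gives

$$
M_U(s)\ge M_I(s)-Cks^2e^{-cs^2a^2}.
$$

Since $U$ was arbitrary, (12) follows. □

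### B.3 Proof of Theorem 3.1

For $s\ge2t$, use (10) and $\gamma_V\le\rho_V$. For $s<2t$, first use (10) to obtain $\rho_V(4t)\le C\rho_V(t)^c$. Then apply (12) from level $4t$ to level $s$. This gives $\gamma_V(s)\le C\rho_V(t)^{cs^2/t^2}$, which implies (3) because $\rho_V(t)\le1$. □

### B.4 Proof of Proposition 3.2

Draw $N=\lceil e^{k/4}\rceil$ independent uniform points of $\{-1,1\}^k$, and let $Z$ be uniform on this list. Let $P$ be the law of $Z_3$, and let $Q$ be the corresponding noisy law of the whole cube.

The density of $\mathcal N(x,9I)$ relative to $Q$ is $\prod_i(1+x_i\tanh(y_i/9))$. Since $\mathbb E_Q\tanh^2(Y_i/9)\le10/81$, independence of the codewords gives

$$
\mathbb E\,\chi^2(P\|Q)\le(1+10/81)^k/N\le e^{-k/8}.
$$

At noise level $1/2$, a competitor at Hamming distance $d$ beats or ties the true codeword with probability at most $e^{-2d}$. The expected error probability of nearest-codeword decoding is therefore at most

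$$
N\big((1+e^{-2})/2\big)^k\le2e^{-0.3k}.
$$

By Hoeffding's inequality, all coordinate means lie in $[-\frac12,\frac12]$ with probability tending to one. So, for large $k$, Markov's inequality gives a list with this property that also satisfies both displayed bounds up to a factor of $4$. Fix such a list.

Its marginals give $M_I(1/2)\ge ck$. Its Bayes risk at level $1/2$ is at most $4k$ times the decoding error, which tends to zero. Thus $\mathcal R_I(1/2)\ge ck$.

Since $Q$ is a product law, $\mathrm{TC}_I(3)\le\chi^2(P\|Q)\le4e^{-k/8}$. By (7), some $t\in[3,4]$ has $\mathcal R_I(t)\le Ce^{-k/8}$. Theorem 3.1 now gives $\mathcal R_I(8)\le Ce^{-ck}$ and $\gamma_I(1/2)\le Ce^{-ck}$. The last bound shows that $\inf_V\mathcal R_V(1/2)\ge ck$ for large $k$. □

## C PROOFS FOR THE TYING COST

### C.1 Proof of Proposition 4.2

Let $u_\theta=(\cos\theta,\sin\theta)$ and $\mu_\theta(t)=\operatorname{mmse}(u_\theta^\top Z,t)$. The law (5) is invariant under rotation by $\pi/2$, so

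$$
M_{V_\theta}(t)=2\mu_\theta(t).\tag{16}
$$

Write $D=V_{\pi/4}B\in h\mathbb Z^2$.

**High noise in (a).** For the discrete component of $\xi$, the density of $\xi+wG$ is

$$
\varphi_{\sqrt2w}(y)\,\frac{\sum_{n\in\mathbb Z}\varphi_{w/\sqrt2}(n-y/2)}{\sum_{n\in\mathbb Z}\varphi_w(n)} .
$$

Poisson summation gives $\sum_n\varphi_\sigma(n-x)=\sum_me^{-2\pi^2\sigma^2m^2}\cos(2\pi mx)$. Hence the density of $\xi+wG$ is at most

$$
\big(1+3e^{-\pi^2w^2}\big)\varphi_{\sqrt2w}\le2\varphi_{\sqrt2w}.\tag{17}
$$

The law of $D+\sqrt2wG$ is a product in the frame $V_{\pi/4}$. By data processing,

$$
\mathrm{TC}_{V_{\pi/4}}(w)\le\mathrm{KL}\big(A+wG\,\|\,\sqrt2wG\big)\le6e^{-\pi^2w^2}.
$$

Equation (7) now bounds the second integral in (a).

**Low noise in (a).** Revealing $D$ can only lower the Bayes risk, and given $D$ the two coordinates are independent. Therefore

$$
\mathcal R_{V_0}(t)\le\sum_{i=1}^2\big[\operatorname{mmse}(Z_i,t)-\operatorname{mmse}(\xi_i,t)\big].
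$$

By (6), the $i$th bracket divided by $t^3$ equals $-\frac d{dt}I(D_i;Z_i+tG_i)$. Its integral over $(0,w]$ is thus at most the conditional entropy $H(D_i\mid Z_i+wG_i)$.

Rounding $(Z_i+wG_i)/h$ gives $D_i/h+J$, where $J$ is the integer nearest to $(\xi_i+wG_i)/h$. The conditional entropy is therefore at most $H(J)$. By (17) and $h=w^2$,

$$
p_j:=\mathbb P(J=j)\le4e^{-j^2w^2/16}\qquad(j\ne0).
$$

Using $-x\log x\le\sqrt x$ for $j\ne0$, and $-p_0\log p_0\le1-p_0$, we obtain $H(J)\le Ce^{-cw^2}$. This proves (a).

**An estimate for mixtures.** Let $\Gamma$ be $\mathbb Z$ or $\{0\}$, and let $\lambda>0$, with $\lambda s<1/2$ if $\Gamma=\mathbb Z$. Suppose $\zeta$ is an equal mixture of a law supported on $\Gamma$ and a law satisfying

$$
\mathbb P\big(\operatorname{dist}(\zeta+x,\Gamma)\le\lambda s\big)\le\kappa\qquad\text{for every }x .
$$

Given $y=\zeta+sG$, predict $G$ by $(y-n)/s$ if some $n\in\Gamma$ is within $\lambda s$ of $y$, and by $0$ otherwise. On the first component, the error is zero when $|G|\le\lambda$ and at most $2|G|$ otherwise. On the second, the mean squared error is at most $1+2\kappa(1+\lambda^2)$. Hence

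$$
\operatorname{mmse}(\zeta,s)/s^2\le\tfrac12+2\,\mathbb E[G^2;|G|>\lambda]+\kappa(1+\lambda^2).\tag{18}
$$

Fix $\lambda$ so that the middle term is at most $0.025$. We take $K$ sufficiently large in terms of this absolute constant.

**Part (b).** The variable $Z_1=\xi_1+D_1$ satisfies the preceding assumptions with $\Gamma=\mathbb Z$ and $\kappa=4\lambda s$. Indeed, an $\mathcal N(0,w^2)$ variable reduced modulo $1$ has density at most $2$. So $\mu_0(s)\le0.55s^2$ for $s\le1/K$.

Under the hypothesis of (b), both entries of $u_\theta$ exceed $1/3$ in absolute value. With probability $3/4$, at least one $\xi_i$ comes from its continuous component. Reveal the mixture labels and all summands except one such Gaussian. This gives

$$
\mu_\theta(s)\ge\frac34\,s^2\,\frac{w^2/9}{w^2/9+s^2}\ge0.7s^2\qquad(s\le w/12).\tag{19}
$$

By (16), $\gamma_{V_\theta}(s)\ge(\mu_\theta(s)-\mu_0(s))/s^2\ge0.15$.

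**Part (c).** Let $B^\circ$ be $B$ before rounding, and let $\mu^\circ_\theta$ be the corresponding MMSE for $V_{\pi/4}B^\circ$. By (17), $\mathbb E\xi^2\le4w^2$, so

$$
\mathbb E\|Z-V_{\pi/4}B^\circ\|\le3w+h\le4h .
$$

For $s\ge Kh$, Lemma A.1 gives $|\mu_\theta(s)-\mu^\circ_\theta(s)|\le26s^2/\sqrt K\le0.01s^2$, uniformly in $\theta$.

Now let $s\le\Omega/K$. Estimate (18), with $\Gamma=\{0\}$ and $\kappa=\lambda s/\Omega$, gives $\mu^\circ_{\pi/4}(s)\le0.55s^2$. Under the hypothesis of (c), the argument for (19), with $\Omega$ in place of $w$, gives $\mu^\circ_\theta(s)\ge0.7s^2$. Therefore $\gamma_{V_\theta}(s)\ge0.13$. □

### C.2 Proof of Theorem 4.1

Put $L=\log(1/\varepsilon)$.

**Upper bound.** Since $r\ge2$, the window contains the octave $[\sqrt{t_0T/2},\sqrt{2t_0T}]$. The integral of $\inf_V\rho_V(t)$ against $dt/t$ over this octave is at most $\varepsilon$. So some $t$ in the octave and some $V$ satisfy $\rho_V(t)\le2\varepsilon\le\sqrt\varepsilon$.

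Every $s\in[t_0,T]$ is within a factor $\sqrt{2r}$ of $t$. By (2) and Theorem 3.1,

$$
\frac{\Delta_{\rm tie}}k\le C\int_1^{\sqrt{2r}}e^{-cL/u^2}\frac{du}u\le C\,E_1(cL/r).
$$

**Lower bound in the plane.** By scaling, we may take $[t_0,T]=[w/\sqrt r,\,w\sqrt r]$. Use the law (5) with $\Omega=K\max\{T,Kh\}$. Up to signs of its columns, every planar frame is some $V_\theta$.

We apply Theorem 3.1 in reverse, turning a frame gap at one level into a lower bound on regret at another. If $\theta$ satisfies the hypothesis of Proposition 4.2(b), take $s=\min\{t,1/K\}$. If it satisfies that of (c) and $t\le T$, take $s=\max\{t,Kh\}$. In both cases $\gamma_{V_\theta}(s)\ge1/8$, so (3) gives, respectively,

$$
\rho_{V_\theta}(t)\ge e^{-C_1(1+t^2)}\qquad\text{or}\qquad\rho_{V_\theta}(t)\ge e^{-C_1(1+h^2/t^2)},
$$

for an absolute constant $C_1\ge2$.

Integrate the first bound over $[t_0,w]$, or the second over $[w,T]$. The substitution $t\mapsto h/t$ identifies the two integrals. Hence

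$$
\mathcal B_{\rm share}\ge2e^{-C_1}\int_{w/\sqrt r}^we^{-C_1t^2}\frac{dt}t
=e^{-C_1}\big[E_1(C_1w^2/r)-E_1(C_1w^2)\big].
$$

Because $E_1(x+y)\le e^{-y}E_1(x)$, for $r\ge2$ this yields

$$
\mathcal B_{\rm share}\ge c_1E_1(C_1w^2/r).\tag{20}
$$

Proposition 4.2(a) gives $\mathcal B_{\rm untied}\le C_2e^{-c_2w^2}$. Here $c_1,c_2,C_2$ are absolute constants.

**Lower bound in dimension $k$.** Take $q=\lfloor k/2\rfloor$ independent copies of the planar law, and append a zero coordinate if $k$ is odd. Block-diagonal frames give $\mathcal B_{\rm untied}\le qC_2e^{-c_2w^2}$.

We must also exclude a gain from frames that mix blocks. For $V\in O(k)$, write the part of its $j$th column in block $b$ as $\alpha_{jb}u_{\theta_{jb}}$. Then $\sum_j\alpha_{jb}^2=2$ for each $b$. By (8), (16), and additivity of the Bayes risk,

$$
\mathcal R_V(t)\ge\sum_{b=1}^q\sum_{j=1}^k\frac{\alpha_{jb}^2}{2}\,\mathcal R^{\rm planar}_{V_{\theta_{jb}}}(t).
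$$

The angles do not depend on $t$. Integrating and using (20) gives $\mathcal B_{\rm share}\ge qc_1E_1(C_1w^2/r)$, and so

$$
\Delta_{\rm tie}\ge q\big[c_1E_1(C_1w^2/r)-C_2e^{-c_2w^2}\big].
$$

Set $r_0=\max\{2,4C_1/c_2\}$. For $r\ge r_0$, we have $E_1(C_1w^2/r)\ge e^{-c_2w^2/2-1}$. The first term in the bracket is therefore at least twice the second once $w$ exceeds an absolute constant.

Finally, let $w$ be the least positive integer with $C_2e^{-c_2w^2}\le\varepsilon$. For sufficiently small $\varepsilon$, this $w$ is large enough and satisfies $w^2\le CL$. Then $\mathcal B_{\rm untied}\le\varepsilon k$. Since $q\ge k/3$, we obtain $\Delta_{\rm tie}\ge ck\,E_1(CL/r)$. □

### C.3 Proof of Corollary 4.3

Choose $w$ so that the bound in Proposition 4.2(a) is at most $\varepsilon$. Then choose $r\ge2$ so large that the right side of (20) is at least $H$. Take $t_0$, $T$, and the planar variable $Z$ as in C.2.

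Set $Z'=Z+t_0G'$, with independent standard Gaussian $G'$. This variable has finite second moment and a smooth positive density. By (7) and (20), every frame satisfies

$$
\mathrm{TC}(V^\top Z')=\mathrm{TC}_V(t_0)\ge\mathcal B_{\rm share}\ge H .
$$

Observing $Z'$ at level $t$ gives the law of $Z_\tau$, where $\tau^2=t_0^2+t^2$. By Tweedie's formula, $\mathcal R_V(t)/t^4$ is the mean squared difference between the score of the noisy law and the score of the product of its marginals in $V$. It therefore depends only on the noisy law and the frame. Since $t\,dt=\tau\,d\tau$,

$$
\frac{\mathcal R^{Z'}_V(t)}{t^3}\,dt=\frac{\mathcal R^{Z}_V(\tau)}{\tau^3}\,d\tau .
$$

Use $V_0$ for $\tau\le w$ and $V_{\pi/4}$ for $\tau>w$. By Proposition 4.2(a), the total regret is at most $\varepsilon$. □
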